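\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\CA}{\mathcal A}
\newcommand{\CC}{\mathcal C}
\newcommand{\CE}{\mathcal E}
\newcommand{\CF}{\mathcal F}
\newcommand{\CH}{\mathcal H}
\newcommand{\CK}{\mathcal K}
\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
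\newcommand{\into}{\rightsquigarrow}
\newcommand{\defn}[1]{\textbf{#1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dom}{dom}

\title{\bfseries Large-Margin Learning Does Not Reduce to Proper Learning:\\ Towers of Envelopes and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learnable multiclass problem need not be contained in any properly learnable class. \citet{asilis2026} proved this by constructing a problem for which the outputs of every learner form an unlearnable class. We ask whether that is the only obstruction. Suppose a class can be learned with hypotheses from a second class, which can be learned with hypotheses from a third, and so on forever. Must it have a properly learnable envelope?

The answer is no, and a counterexample is the class of halfspaces with margin $\gamma$ in Hilbert space, for any $\gamma\in(0,1)$. This class has an infinite tower of envelopes of bounded DS dimension. We prove that none of its envelopes has a proper learner, or even a proper weak learner, whatever labels the envelope uses. For $\gamma<1/\sqrt2$ the result covers randomized learners as well. It strengthens the recent theorem that margin halfspaces have no disambiguation of finite VC dimension. We also show that the greatest length of a tower can be any positive integer, and that a properly learnable envelope exists exactly when some infinite tower has uniformly bounded sample complexity.
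\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A learner for a class $\CH\subseteq\CY^\CX$ receives independent examples labeled by an unknown member of $\CH$, and must predict the label of a new example. It is \emph{proper} if its predictor always belongs to $\CH$. In binary classification every learnable class has a proper learner. With arbitrary label sets this fails \citep{ds2014}, although the classical counterexample is repaired by adding one hypothesis. \citet{asilis2025} conjectured that such a repair is always available: every learnable class should have a properly learnable \emph{envelope} $\CK\supseteq\CH$.

\citet{asilis2026} refuted the conjecture. Using a family of infinite trees, they built a learnable class for which the image of every learner has infinite DS dimension. In their example, the hypotheses that must be added in order to learn the class already make it unlearnable.

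This is a failure at the first step of a longer process. Write $\CH\into\CK$ if $\CH\subseteq\CK$ and $\CH$ can be learned with outputs in $\CK$. To search for a properly learnable envelope, one adds the outputs of a learner, then the outputs of a learner for the enlarged class, and so on. The result is a \emph{tower}
\[
\CH=\CK_0\into\CK_1\into\CK_2\into\cdots .
\]
A properly learnable envelope is a fixed point $\CK\into\CK$ of this process. The tree construction has no fixed point because its towers stop after one step.

\begin{question}\label{q:tower}
If a class has an infinite tower, must it have a properly learnable envelope?
\end{question}

There is a familiar test case. A halfspace with margin $\gamma$ predicts a sign at points whose distance from its boundary is at least $\gamma$. At the remaining points it abstains, which we model by a label used by no other hypothesis. The usual generalization bounds for margins learn this class using halfspaces of slightly smaller margin. Those can be learned using a margin that is smaller still, and the losses can be made summable. Thus the tower never stops, and its dimension stays bounded. Each step gives up some margin, however, and one may hope that a better choice of hypotheses would give up nothing.

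\begin{question}\label{q:margin}
Do large-margin halfspaces have a properly learnable envelope?
\end{question}

\subsection{Results}

We answer both questions in the negative. Our results fall into three groups.

\begin{itemize}
\item \textbf{Margin halfspaces have no properly learnable envelope.}
For every $\gamma\in(0,1)$, no class containing the $\gamma$-margin halfspaces of $\ell_2$ is properly learnable (Theorem~\ref{thm:main}). In fact, no such class has a proper learner that guarantees any fixed advantage over error $1/2$ from a bounded sample. The envelope may use arbitrary hypotheses and labels. As in \citet{asilis2026}, learners are deterministic by default; for $\gamma<1/\sqrt2$ we also rule out randomized ones. It follows that the margin class of a normed space has a properly learnable envelope exactly when the space is finite-dimensional (Corollary~\ref{cor:banach}).

\item \textbf{Towers of every height.}
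Margin halfspaces have an infinite tower inside a single class of finite DS dimension, and that dimension can be one when $\gamma>1/\sqrt2$ (Proposition~\ref{prop:margin-tower}). Iterating the known obstruction therefore never detects that they lack a properly learnable envelope. The iterates are nevertheless all different: for every $k\ge1$, some class has a tower of length $k$ and none of length $k+1$ (Theorem~\ref{thm:height}). The case $k=1$ is the theorem of \citet{asilis2026}.

\item \textbf{A criterion for fixed points.}
A class has a properly learnable envelope if and only if it has an infinite tower whose learners obey a common sample complexity bound (Proposition~\ref{prop:uniform}).
\end{itemize}

\subsection{Techniques}

\paragraph{Eroding the margin.}
Suppose an envelope $\CK$ has a proper weak learner that uses $m$ examples. We grade finite partial sign matrices by a combinatorial substitute for margin, which we call their \emph{level}. The main step shows that if $\CK$ realizes all matrices of level $\rho$, then it realizes all matrices of level $\rho-\delta$. Here $\delta>0$ depends on $m$, but not on the size of the matrix. Because the learner is proper, the same $m$ serves at every step. After finitely many steps $\CK$ shatters large sets, which is impossible. A tower escapes this argument by increasing $m$ as it goes.

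\paragraph{From a learner to a dense set of patterns.}
We use a distribution whose level is slightly below $\rho$. A typical small sample from it has level $\rho$, since the target can be adjusted to fit that sample. The learner must therefore do well on the distribution itself. We encode points as increasing sequences and apply Ramsey's theorem, so that success depends only on a simple \emph{pattern} describing a point's position relative to the target. The conclusion is that $\CK$ handles a little more than half of the patterns.

\paragraph{From a dense set to an exact copy.}
To iterate, we must convert this partial success into an exact copy of a prescribed matrix. Every entry of the matrix needs a good pattern, and entries cannot choose their patterns independently. The difficulty is that the set of good patterns may depend heavily on a few coordinates, at which different entries then make incompatible demands. We shift the coordinates of every row and column at random. Afterwards, entries that compete for a coordinate almost always lie in one row or one column, and such demands can all be met. A martingale argument handles the many coordinates of small influence (Theorem~\ref{thm:hitting}).

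\subsection{Related work}

\paragraph{Proper multiclass learning.}
The DS dimension was introduced by \citet{ds2014} and characterizes learnability \citep{brukhim2022}. The closest result to ours is the no-envelope theorem of \citet{asilis2026}. Our construction for finite heights reuses their idea of a target that reveals one point from each of many blocks. Replacing abstentions by private labels is a standard way to turn a partial class into a multiclass one; see \citet{pabbaraju2024}.

\paragraph{Disambiguation of margin classes.}
\citet{ahhm2021} asked whether margin halfspaces extend to a total binary class whose VC or Littlestone dimension is independent of the ambient dimension. \citet{blondal2025} gave a negative answer for Littlestone dimension, and \citet{bkt2026} did so for VC dimension, at every margin. A total binary class of finite VC dimension is properly learnable, so Theorem~\ref{thm:main} implies the latter result (Remark~\ref{rem:bkt}). Our setting needs a different kind of argument. Once hypotheses may abstain, margin halfspaces \emph{can} be learned with outputs in a class of finite dimension, so a lower bound on the dimension of one learner's image is unavailable.

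\paragraph{Ramsey theory and correlated spaces.}
Ramsey's theorem was used to make a learner order-invariant by \citet{almm2019}, and Ramsey theory is also the theme of \citet{bkt2026}. Passing from realizable small samples to a nearly realizable distribution is the principle by which proper learning implies testing \citep{ggr1998}. Lemma~\ref{lem:minhash} is a form of min-hashing \citep{broder1997}. Theorem~\ref{thm:hitting} is a relative of reverse hypercontractivity \citep{mos2013}, of set hitting without full support \citep{hhm2018}, and of the ``it ain't over till it's over'' theorem \citep{moo2010}. Its proof borrows the view of steering a martingale from \citet{eww2022}. It uses hypercontractivity to keep correlated sources from agreeing on a rare event, as in \citet{bm2011}.

\section{Preliminaries}

We work with realizable, distribution-free PAC learning. Equivalently, the expected error of a learner must tend to zero uniformly over realizable distributions. Learners are deterministic unless stated otherwise. Our lower bounds use only finitely supported distributions, and our upper bounds assume the usual measurability conventions.

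\subsection{Envelopes and towers}

An \defn{envelope} of $\CH$ is a class $\CK\supseteq\CH$, possibly with a larger label set. We write $\CH\into\CK$ if, in addition, some PAC learner for $\CH$ has all its outputs in $\CK$. A \defn{tower} of length $k$ over $\CH$ is a chain $\CH=\CK_0\into\cdots\into\CK_k$. The \defn{height} of $\CH$ is the supremum of these lengths, so $\CH$ is learnable exactly when its height is at least one. An infinite tower is \defn{uniform} if its learners can be chosen with a common sample complexity bound.

For $m\ge1$ and $\alpha\in(0,1/2]$, an \defn{$(m,\alpha)$-learner} receives $m$ examples and labels a new example correctly with probability at least $1/2+\alpha$, under every finitely supported realizable distribution. Every PAC learner is an $(m,1/4)$-learner for some $m$.

A nonempty finite set of functions on $k$ points is a \defn{pseudocube} if, for each of its members and each point, another member differs from it at that point alone. The \defn{DS dimension} of a class is the supremum of those $k$ for which its restriction to some $k$ points contains a pseudocube.

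\subsection{Margin classes and partial matrices}

\begin{definition}[Margin class]
Let $X$ be a real normed space and let $\gamma\in(0,1)$. For each linear functional $w$ of norm at most one, define on the unit ball of $X$
\[
h_{w,\gamma}(x)=
\begin{cases}
\sign w(x),& |w(x)|\ge\gamma,\\
\bot_{w,\gamma},&\text{otherwise},
\end{cases}
\]
where the \defn{private labels} $\bot_{w,\gamma}$ are all distinct. These functions form the class $\CH_\gamma(X)$. We write $\CH_\gamma=\CH_\gamma(\ell_2)$.
\end{definition}

Private labels never occur in our hard distributions. The lower bounds therefore apply equally to partial concept classes, with abstention counted as an error.

A \defn{matrix} $M$ consists of finite sets $R$ of rows and $C$ of columns, a nonempty set $\CE\subseteq R\times C$ of \defn{entries}, and a sign $M(e)\in\{+,-\}$ for each entry. A class $\CK$ \defn{realizes} $M$ if there are hypotheses $g_h\in\CK$ and domain elements $x_v$ such that $g_h(x_v)=M(h,v)$ for all $(h,v)\in\CE$. The matrix has \defn{margin $\gamma$} if there are Euclidean unit vectors $\mathbf w_h,\mathbf x_v$ with $M(h,v)\langle\mathbf w_h,\mathbf x_v\rangle\ge\gamma$ for all entries. Such a matrix is realized by every envelope of $\CH_\gamma$.

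Two entries are \defn{disjoint} if they share neither a row nor a column. A \defn{star} is a set of entries, possibly empty, that lies in one row or in one column. A set with no two disjoint entries is a star.

\subsection{Two combinatorial facts}

Two finite sequences of finite subsets of $\Q$ have the same \defn{order type} if an increasing bijection between their unions carries one sequence to the other. Applying Ramsey's theorem once for each order type gives the following.

\begin{fact}\label{fact:ramsey}
For all positive integers $b,t,c,v$ there is $Q$ with the following property. For every $c$-coloring of the sequences of at most $t$ subsets of $[Q]$, each of size $b$, there is a set $V\subseteq[Q]$ of size $v$ within which the color of a sequence depends only on its order type.
\end{fact}

\begin{fact}[\citealp{erdos1964}]\label{fact:erdos}
For all $N,k\ge1$ and $\beta>0$ there is $u\ge k$ such that every subset of $[u]^N$ of density at least $\beta$ contains a product of $N$ sets of size $k$.
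\end{fact}

\section{Margin Halfspaces Have No Properly Learnable Envelope}

The following theorem answers Question~\ref{q:margin}.

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$, no envelope of $\CH_\gamma$ is properly learnable. More precisely, for all $m$ and $\alpha$ there is a finite matrix of margin $\gamma$ such that no class realizing it has a proper $(m,\alpha)$-learner. If $\gamma<1/\sqrt2$, both statements hold for randomized learners as well.
\end{theorem}

Throughout this section, fix $\gamma$, $m$ and $\alpha$. Choose an integer $r\ge1$ and a number $\rho_0\in(0,1)$ such that
\begin{equation}\label{eq:parameters}
\rho_0\sqrt{\frac r{r+1}}\ge\gamma,
\qquad\text{and put}\qquad
D=\left\lceil\frac{4m}{\alpha}\right\rceil .
\end{equation}
If $\gamma<1/\sqrt2$, take $r=1$. Learners in this section may be randomized when $r=1$.

\subsection{Layouts and levels}

For an increasing $(r+1)$-tuple $a$ in a linear order, write
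\[
a^+=(a_1,\dots,a_r),\qquad a^-=(a_2,\dots,a_{r+1}).
\]

\begin{definition}[Layouts and levels]
A \defn{layout} of $M$ assigns an increasing $(r+1)$-tuple $a(h)$ to each row and an increasing $r$-tuple $b(v)$ to each column, all in one linear order, so that every entry $(h,v)$ is either
\begin{itemize}
\item \defn{active}, meaning $b(v)=a(h)^{M(h,v)}$, or
\item \defn{idle}, meaning $\min b(v)>\max a(h)$.
\end{itemize}
A set of entries is \defn{admissible} if it is the set of active entries of some layout. The matrix has \defn{level $\rho$} if some probability distribution on admissible sets contains each entry with probability exactly $\rho$.
\end{definition}

A layout uses finitely many elements, so it can be moved into any open interval of $\Q$.

\begin{lemma}\label{lem:level}
Let $M$ be a matrix with $\ell$ entries.
\begin{enumerate}
\item[(a)] Every star is admissible. Hence $M$ has level $1/\ell$, and a matrix of level $\sigma$ has every level in $(0,\sigma]$.
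\item[(b)] If $M$ has level $\sigma$ and $0<p<\sigma$, then $(p,\dots,p)$ lies in the interior of the convex hull of the indicator vectors of admissible sets.
\item[(c)] If $M$ has level $\rho_0$, then it has margin $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a star in row $h$, choose any $a(h)$ and set $b(v)=a(h)^{M(h,v)}$ for the columns of the star. For a star in column $v$, choose any $b(v)$, and obtain $a(h)$ for each row of the star by adding one element on the right or left, according to the sign. In both cases, put all other rows below these tuples and all other columns above them. Exactly the entries of the star are active. The uniform distribution on single entries gives level $1/\ell$, and mixing with the empty set lowers the level.

(b) The convex hull contains the origin and the standard basis, so $(t,\dots,t)$ is an interior point for $0<t<\min\{p,1/\ell\}$. It also contains $(\sigma,\dots,\sigma)$. The point $(p,\dots,p)$ lies strictly between these two.

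(c) Associate orthonormal vectors $\mathbf e_z$ with the elements $z$ of a layout. To an increasing $j$-tuple $a$ assign the unit vector $\varphi(a)=j^{-1/2}\sum_{i\le j}(-1)^i\mathbf e_{a_i}$. Then
\[
\langle\varphi(a),\varphi(a^\pm)\rangle=\pm\sqrt{r/(r+1)},
\]
while idle entries have inner product zero. Choose one layout for each admissible set and take the orthogonal sum of these vectors, weighted by the square roots of the probabilities. This gives unit vectors with $M(h,v)\langle\mathbf w_h,\mathbf x_v\rangle=\rho_0\sqrt{r/(r+1)}\ge\gamma$.
\end{proof}

\subsection{Centers, points and patterns}

Let $n,L\ge1$ and $N=n+L-1$. A \defn{center} is an increasing sequence of rationals divided into $N$ consecutive blocks. Block $i$ consists of one element $c_i$, called its \defn{marker}, followed by an $(r+1)$-tuple $a_i$. \defn{Gap $i$} is the open interval $(\max a_i,c_{i+1})$, where $c_{N+1}=\infty$. A \defn{point} is an increasing sequence of rationals divided into $n$ blocks, each consisting of a marker followed by an $r$-tuple. We identify these sequences with their underlying sets.

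\begin{definition}[Patterns]
A \defn{pattern} is a triple $(y,s,z)\in\{+,-\}\times\{0,\dots,L-1\}\times\{0,1\}^n$. Its \defn{weight} $|z|$ is the number of ones in $z$. A labeled point $(x,y)$ has pattern $(y,s,z)$ over a center $w$ if, for every $j\in[n]$,
\begin{itemize}
\item the $j$th marker of $x$ is $c_{s+j}$, and
\item the $j$th tuple of $x$ equals $a_{s+j}^{\,y}$ when $z_j=1$, and lies in gap $s+j$ when $z_j=0$.
\end{itemize}
A set $\Phi$ of patterns \defn{represents} $M$ if there are centers $w_h$ and points $x_v$ such that, for every entry $(h,v)$, the labeled point $(x_v,M(h,v))$ has a pattern in $\Phi$ over $w_h$.
\end{definition}

For $p\in(0,1)$, let $\mu_p$ denote the product Bernoulli($p$) measure on binary strings of any given length. Let $\mu$ be the distribution on patterns under which $y$ and $s$ are uniform, $z\sim\mu_p$, and all three are independent.

\begin{lemma}\label{lem:minhash}
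A matrix represented by the set of patterns of weight exactly $\kappa$ has level $\kappa/N$.
\end{lemma}

\begin{proof}
Rank all markers in the representation uniformly at random. Each center and each point selects its block whose marker has the least rank. In the tuple of that block, replace each element by the pair consisting of this rank and the element, and order pairs lexicographically. Assign the resulting tuples to the rows and columns.

Consider an entry with pattern $(y,s,z)$. All markers of its point are markers of its center. If the center selects block $s+j$ for some $j\in[n]$, then the point selects block $j$. The entry is then active if $z_j=1$ and idle if $z_j=0$. If the center selects any other block, then the point selects a marker of larger rank, and the entry is idle. So we always obtain a layout, and each entry is active with probability $\kappa/N$.
\end{proof}

\subsection{A proper learner supplies a dense set of patterns}

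A random pattern has weight about $pn$. The next lemma shows that a class realizing matrices of level $\rho$ must handle many of these patterns, even when $p$ is slightly smaller than $\rho$.

\begin{lemma}\label{lem:learning}
Let $p,\rho\in(0,1)$ satisfy $p<\rho<p+(1-p)^D/D$, and let $L,k\ge1$. There are an integer $n$ and a matrix $M^\sharp$ of level $\rho$ with the following property. If $\CK$ realizes $M^\sharp$ and has a proper $(m,\alpha)$-learner, then there is a set of patterns $\Phi$ with
\[
\mu(\Phi)\ge\frac12+\frac\alpha4
\]
such that $\CK$ realizes every matrix with at most $k$ columns that is represented by $\Phi$.
\end{lemma}

\begin{proof}
We choose $n$, construct $M^\sharp$, and then run the learner inside a homogeneous subset.

\paragraph{Typical patterns.}
Put $\kappa=\lceil\rho N\rceil$. The \emph{owner} of an index $i\in[N]$ is the element of $[D]$ congruent to $i$ modulo $D$. Given patterns $\pi^d=(y^d,s^d,z^d)$ for $d\in[D]$, call $i\in\{L,\dots,n\}$ \emph{spare} if $z^d_{i-s^d}=0$ for every $d$. Call the patterns \emph{typical} if, for every $d$,
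\[
0\le\kappa-|z^d|\le\#\{\text{spare indices owned by }d\}.
\]
Draw the patterns independently from $\mu$. Given the shifts $s^d$, the indices are independently spare with probability $(1-p)^D$. As $n\to\infty$, we have $\kappa/n\to\rho$ and $|z^d|/n\to p$ in probability. The number of spare indices owned by $d$, divided by $n$, tends in probability to $(1-p)^D/D$. We can therefore fix $n$ so that the patterns are typical with probability at least $1-\alpha/4$.

Let $\Pi$ be the set of all patterns. If $r\ge2$, put $u=rk$. If $r=1$, take $u$ from Fact~\ref{fact:erdos} with parameters $N$, $k$ and $2^{-|\Pi|}\alpha/4$.

\paragraph{The matrix $M^\sharp$.}
Let $Q$ be a large integer, specified below. The columns of $M^\sharp$ are the points contained in $[Q]$. Call two centers equivalent if an order automorphism of $\Q$ fixing $[Q]$ pointwise maps one to the other. There are finitely many equivalence classes, and the rows are one center from each. The pair $(w,x)$ is an entry of sign $y$ when $(x,y)$ has a pattern of weight $\kappa$ over $w$. The sign is well defined because $\kappa\ge1$ and $a^+\ne a^-$. By Lemmas~\ref{lem:minhash} and~\ref{lem:level}(a), $M^\sharp$ has level $\rho$.

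Suppose $\CK$ realizes $M^\sharp$ and has a proper $(m,\alpha)$-learner $A$. Through the realization, we regard the points in $[Q]$ as domain elements. By Fact~\ref{fact:ramsey}, for $Q$ large enough there is a set $V\subseteq[Q]$ of size $N(r+2+Du)$ with two properties.
\begin{enumerate}
\item[(R1)] Whether a sequence of at most $k$ labeled points in $V$ is realizable by $\CK$ depends only on its labels and order type.
\item[(R2)] If $A$ is deterministic, then whether $A(S)(x)=y$, for an $m$-sample $S$ and a labeled point $(x,y)$ in $V$, depends only on the labels and the joint order type.
\end{enumerate}
The number of colors is bounded in terms of $k$ and $m$. Thus $Q$, and with it $M^\sharp$, can be chosen independently of $\CK$ and $A$.

Divide $V$ into a center $w$ and, within each gap $i$, consecutive \emph{slots} $V_{i,d}$ of size $u$, one for each $d\in[D]$. Arrange these so that the lowest slot in gap $i$ belongs to the owner of $i$. A \emph{$d$-filling} is a sequence $f=(f_1,\dots,f_N)$ in which $f_i$ is an increasing $r$-tuple from $V_{i,d}$. Let $x(\pi,f)$ be the labeled point that has pattern $\pi$ over $w$ and whose tuple in gap $i$, if it has one, is $f_i$.

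\paragraph{Typical samples are realizable.}
Let $\pi^1,\dots,\pi^D$ be typical, and let $f^d$ be a $d$-filling for each $d$. We claim that the $D$ labeled points $x(\pi^d,f^d)$ are jointly realizable by $\CK$.

For each $d$, choose $\kappa-|z^d|$ spare indices owned by $d$. At each chosen index $i$, replace the tuple $a_i$ of $w$ by a tuple $a$ with $a^{y^d}=f_i^d$, placing the extra element at distance $1/2$ from the appropriate end of $f_i^d$. The result is again a center. Since $i$ is spare and $d$ has the lowest slot, the tuples of the other $D-1$ points lie in the new gap $i$. Each replacement therefore raises the weight of the $d$th pattern by one and leaves the other patterns unchanged. Over the final center all $D$ patterns have weight $\kappa$. The labeled points thus belong to one row of $M^\sharp$, which proves the claim.

\paragraph{Running the learner.}
Draw $\pi^1,\dots,\pi^D$ from $\mu$, a uniform $d$-filling $f^d$ for each $d$, and uniform indices $d_1,\dots,d_m,d_*\in[D]$, all independently. Train $A$ on the labeled points numbered $d_1,\dots,d_m$, and test it on the point numbered $d_*$. Given typical patterns and any fillings, $A$ succeeds with probability at least $1/2+\alpha$. Hence
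\[
\P\bigl[A\text{ succeeds and }d_*\notin\{d_1,\dots,d_m\}\bigr]
\ge\frac12+\alpha-\frac\alpha4-\frac mD
\ge\frac12+\frac\alpha2 .
\]
Given indices with $d_*\notin\{d_1,\dots,d_m\}$, the test point is independent of the training sample. By averaging, we may fix such indices, a training sample $S$ and an output $g\in\CK$ so that
\begin{equation}\label{eq:fillings}
\E_f\,\mu(\Phi_f)\ge\frac12+\frac\alpha2,
\qquad
\Phi_f=\{\pi:g\text{ labels }x(\pi,f)\text{ correctly}\},
\end{equation}
where $f$ is a uniform $d_*$-filling.

\paragraph{Removing the dependence on the filling.}
We find a set $\Phi$ with $\mu(\Phi)\ge1/2+\alpha/4$, and sets $T_i\subseteq V_{i,d_*}$ of size $rk$, such that $\Phi_f=\Phi$ whenever every $f_i$ lies in $T_i$.

If $r\ge2$, then $A$ is deterministic and $g=A(S)$. The sample $S$ avoids all slots $V_{i,d_*}$, so the joint order type of $S$ and $x(\pi,f)$ does not depend on $f$. By (R2), neither does $\Phi_f$. Take $T_i=V_{i,d_*}$.

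If $r=1$, the fillings form a copy of $[u]^N$. By \eqref{eq:fillings}, at least an $\alpha/4$ fraction of them satisfy $\mu(\Phi_f)\ge1/2+\alpha/4$. Hence one set $\Phi$ of at least this measure equals $\Phi_f$ for at least a $2^{-|\Pi|}\alpha/4$ fraction of all fillings. Fact~\ref{fact:erdos} supplies the sets $T_i$.

\paragraph{Realizing represented matrices.}
Suppose $\Phi$ represents a matrix with at most $k$ columns, by centers $w_h$ and points $x_v$. The points use at most $kn(r+1)\le|V|$ rationals. Move them into $V$ by an increasing map, and call the images $x'_v$.

Fix a row $h$. The points $x_v$ occurring in its entries use elements of $w_h$, together with at most $rk$ elements from each gap of $w_h$. Some increasing map therefore takes $w_h$ to $w$ and takes the elements used in gap $i$ into $T_i$. Under this map each labeled point of the row becomes $x(\pi,f)$, with $\pi\in\Phi$ and every $f_i$ in $T_i$. The hypothesis $g$ labels all these images correctly. They have the same order type as the corresponding points $x_v'$, so by (R1) some member of $\CK$ labels those points as row $h$ requires. This holds for every row.
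\end{proof}

\subsection{A dense set of patterns represents every matrix}

We need a measure of where a set of strings is sensitive. For $\Psi\subseteq\{0,1\}^J$ and $Z\sim\mu_p$, define
\[
\Delta_i(Z_{<i})=\P[Z\in\Psi\mid Z_{<i},Z_i=1]-\P[Z\in\Psi\mid Z_{<i},Z_i=0],
\qquad
I_i(\Psi)=\E\,\Delta_i^2 .
\]
The martingale that reveals $Z$ one coordinate at a time has increments $\Delta_i\cdot(Z_i-p)$. They are orthogonal, and an indicator has variance at most $1/4$, so
\begin{equation}\label{eq:total}
\sum_i I_i(\Psi)\le B:=\frac1{4p(1-p)} .
\end{equation}
The \defn{overlap} of two sets is $\Gamma(\Psi,\Psi')=\sum_iI_i(\Psi)I_i(\Psi')$. The next theorem is proved in Section~\ref{sec:hitting}.

\begin{theorem}[Simultaneous hitting]\label{thm:hitting}
Let $\CE\subseteq R\times C$ be finite and nonempty, and let $\CA$ be a family of subsets of $\CE$ that contains every star. Suppose $(p,\dots,p)$ lies in the interior of the convex hull of $\{\one_F:F\in\CA\}$. For every $\beta>0$ there is $\zeta>0$ such that the following holds for all $J$. If sets $\Psi_e\subseteq\{0,1\}^J$ satisfy
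\[
\mu_p(\Psi_e)\ge\beta\ \text{ for all }e\in\CE,
\qquad
\Gamma(\Psi_e,\Psi_{e'})\le\zeta\ \text{ for all disjoint }e,e'\in\CE,
\]
then there are $F_1,\dots,F_J\in\CA$ such that $(\one_{F_1}(e),\dots,\one_{F_J}(e))\in\Psi_e$ for every $e\in\CE$.
\end{theorem}

\begin{lemma}\label{lem:represent}
Let $M$ have level $\sigma$, let $0<p<\sigma$, and let $\beta>0$. There is an $L$ such that, for every $n$, every set of patterns $\Phi$ with $\mu(\Phi)\ge1/2+\beta$ represents $M$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:level}, Theorem~\ref{thm:hitting} applies to the family of admissible sets of $M$. Let $\zeta$ be the resulting constant and let $\ell=|\CE|$. Choose $L$ so that
\begin{equation}\label{eq:L}
\frac{\ell^2B^2}{2L}\Bigl(\frac2\beta\Bigr)^{|R||C|}\le\zeta .
\end{equation}

\paragraph{Good shifts.}
Write $\Phi_s^y=\{z:(y,s,z)\in\Phi\}$. The average over $s$ of $\mu_p(\Phi_s^+)+\mu_p(\Phi_s^-)$ is at least $1+2\beta$, so the smaller of the two terms averages at least $2\beta$. Hence the set
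\[
G=\{s:\mu_p(\Phi_s^+)\ge\beta\text{ and }\mu_p(\Phi_s^-)\ge\beta\}
\]
has size at least $\beta L$.

Independently choose a uniform $t_h\in[L]$ for each row and a uniform $s_v\in[2L]$ for each column. For one pair, $\P[s_v-t_h\in G]=|G|/(2L)\ge\beta/2$. Let $\Omega$ be the event that $s_v-t_h\in G$ for all $(h,v)\in R\times C$. Two applications of Jensen's inequality give
\begin{equation}\label{eq:good}
\P[\Omega]
=\E_{(t_h)}\Bigl[\P_s[s-t_h\in G\ \forall h]^{|C|}\Bigr]
\ge\Bigl(\E_s\bigl[\P_t[s-t\in G]^{|R|}\bigr]\Bigr)^{|C|}
\ge(\beta/2)^{|R||C|}.
\end{equation}

\paragraph{Small overlaps.}
Put $J=2L+n$. For an entry $e=(h,v)$ with $s_v-t_h\in G$, let $\Psi_e\subseteq\{0,1\}^J$ consist of the strings whose coordinates $s_v+1,\dots,s_v+n$ form a member of $\Phi^{M(e)}_{s_v-t_h}$. If $s_v-t_h\notin G$, let $\Psi_e=\varnothing$.

The pair $(s_v,s_v-t_h)$ takes each value with probability at most $1/(2L^2)$. For each fixed $i\in[J]$, inequality \eqref{eq:total} therefore gives
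\[
\E\,I_i(\Psi_e)\le\frac1{2L^2}\sum_{s\in G}\sum_{j=1}^nI_j\bigl(\Phi_s^{M(e)}\bigr)\le\frac B{2L}.
\]
For disjoint entries, $\Psi_e$ and $\Psi_{e'}$ are independent. Using \eqref{eq:total} again, we get $\E\,\Gamma(\Psi_e,\Psi_{e'})\le B^2/(2L)$. By \eqref{eq:L} and \eqref{eq:good}, the sum of the overlaps of all disjoint pairs has expectation at most $\zeta$ conditional on $\Omega$. Fix shifts in $\Omega$ for which this sum is at most $\zeta$.

\paragraph{Assembling the representation.}
Theorem~\ref{thm:hitting} now provides admissible sets $F_1,\dots,F_J$. For each $i$, choose a layout $(a_i(h),b_i(v))_{h,v}$ inside the interval $(i,i+1)$ whose active set is $F_i$. Let $w_h$ have the blocks $(i,a_i(h))$ for $t_h<i\le t_h+N$, and let $x_v$ have the blocks $(i,b_i(v))$ for $s_v<i\le s_v+n$.

For an entry $e=(h,v)$, the labeled point $(x_v,M(e))$ has pattern $(M(e),s_v-t_h,z)$ over $w_h$, where $z_j=\one_{F_{s_v+j}}(e)$. This pattern lies in $\Phi$ by the definition of $\Psi_e$.
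\end{proof}

\subsection{Eroding the margin}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Say that $M'$ \emph{forces} $M$ if every class that realizes $M'$ and has a proper $(m,\alpha)$-learner also realizes $M$. This relation is transitive. Put
\[
\delta=\frac{(1-\rho_0)^D}{2D}.
\]
We claim that if $0<\sigma\le\rho\le\rho_0$ and $\rho-\sigma\le\delta$, then every matrix $M$ of level $\sigma$ is forced by a matrix of level $\rho$.

Choose $p\in(0,\sigma)$ with $p>\rho-2\delta$. Then $p<\rho<p+2\delta\le p+(1-p)^D/D$. Take $L$ from Lemma~\ref{lem:represent} with $\beta=\alpha/4$. Then take $n$ and $M^\sharp$ from Lemma~\ref{lem:learning}, with $k$ the number of columns of $M$. The set $\Phi$ supplied by the latter lemma represents $M$ by the former. So $M^\sharp$ forces $M$, which proves the claim.

Let $M_0$ be the matrix whose rows are all sign vectors on $D$ columns. A class realizing $M_0$ shatters $D$ points. Under the uniform distribution on those points, with uniformly random labels, any learner given $m$ examples succeeds with probability at most $1/2+m/(2D)<1/2+\alpha$. Such a class therefore has no $(m,\alpha)$-learner.

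By Lemma~\ref{lem:level}(a), $M_0$ has some level in $(0,\rho_0]$. After at most $\lceil1/\delta\rceil$ applications of the claim, we obtain a matrix of level $\rho_0$ that forces $M_0$. It has margin $\gamma$ by Lemma~\ref{lem:level}(c), and no class realizing it has a proper $(m,\alpha)$-learner. An envelope of $\CH_\gamma$ realizes these matrices for all $m$ and $\alpha$, so it is not properly learnable.
\end{proof}

Because the obstructions are finite, they transfer to other norms. Dvoretzky's theorem is used in a similar way by \citet{ijn2026} to transfer VC lower bounds.

\begin{corollary}\label{cor:banach}
Let $X$ be a real normed space and let $\gamma\in(0,1)$. Then $\CH_\gamma(X)$ has a properly learnable envelope if and only if $X$ is finite-dimensional.
\end{corollary}

\begin{proof}
If $X$ is finite-dimensional, add all total homogeneous halfspaces. A learner outputs the target when it sees a private label, and otherwise outputs a consistent total halfspace. Halfspaces have finite VC dimension, and a private region of mass greater than $\eps$ is missed by $m$ examples with probability at most $e^{-\eps m}$. So this is a proper PAC learner.

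If $X$ is infinite-dimensional, fix $\gamma'\in(\gamma,1)$ and a matrix of margin $\gamma'$, witnessed by unit vectors in $\R^d$. The theorem of \citet{dvoretzky1961} gives a linear map $T:\R^d\to X$ with $(\gamma/\gamma')\|\mathbf x\|_2\le\|T\mathbf x\|\le\|\mathbf x\|_2$. The functionals $T\mathbf x\mapsto(\gamma/\gamma')\langle\mathbf w_h,\mathbf x\rangle$ have norm at most one, and extend to $X$ by Hahn--Banach. Thus $\CH_\gamma(X)$ realizes every matrix of margin $\gamma'$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}\label{rem:bkt}
For a total binary class of VC dimension $k$, empirical risk minimization is a proper $(m,1/4)$-learner with $m=O(k+1)$. By Theorem~\ref{thm:main}, one finite matrix of margin $\gamma$ is realized by no such class. Hence the VC dimension of any disambiguation of $\gamma$-margin halfspaces in $\R^d$ tends to infinity with $d$. This recovers Theorem~1 of \citet{bkt2026}.
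\end{remark}

\section{Simultaneous Hitting}\label{sec:hitting}

We now prove Theorem~\ref{thm:hitting}. Put $\ell=|\CE|$. Since $(p,\dots,p)$ is an interior point, it is a convex combination of the vectors $\one_F$ with all coefficients positive. So there is a distribution $\nu$ on $\CA$ that contains each entry with probability $p$ and has $\nu_{\min}:=\min_{F\in\CA}\nu(F)>0$.

We will draw the sets $F_i$ from $\nu$ and track each entry's conditional probability of reaching its target. A high power of the product of these probabilities is a submartingale until two disjoint entries both depend strongly on the next coordinate. Small overlap makes the contribution of that event negligible.

\subsection{A one-step inequality}

\begin{lemma}\label{lem:step}
There are $\theta_0>0$ and an integer $\lambda\ge2$ with the following property. If $\theta\in[-1/(1-p),1/p]^{\CE}$ and the set $\{e:|\theta_e|>\theta_0\}$ is a star, then
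\[
\E_{F\sim\nu}\prod_{e\in\CE}\bigl(1+\theta_e(\one_F(e)-p)\bigr)^\lambda\ge1 .
\]
\end{lemma}

\begin{proof}
Write $f(F)=\prod_e(1+\theta_e(\one_F(e)-p))\ge0$ and $\|\theta\|=\max_e|\theta_e|$. By the interior assumption, there is $\eta\in(0,1)$ such that
\[
\max_{F\in\CA}\sum_e\theta_e(\one_F(e)-p)\ge2\eta\|\theta\|
\qquad\text{for all }\theta .
\]
Put $\theta_1=\eta2^{-\ell}$. Choose $\theta_0\in(0,\theta_1)$ so small that $b:=(1+\theta_1p(1-p))(1-\theta_0)^\ell>1$.

Suppose first that $\|\theta\|\le\theta_1$. In the expansion of $f$, the terms of degree at least two total at most $2^\ell\|\theta\|^2\le\eta\|\theta\|$ in absolute value. The linear term has mean zero. Hence $\E f\ge1-2^\ell\|\theta\|^2$ and $\max f\ge1+\eta\|\theta\|$. For $t\ge0$ we have $t^\lambda\ge1+\lambda(t-1)+\binom\lambda2(t-1)_+^2$, and therefore
\[
\E f^\lambda\ge1+\left(\binom\lambda2\nu_{\min}\eta^2-\lambda2^\ell\right)\|\theta\|^2 .
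\]

Suppose next that $\|\theta\|>\theta_1$. The set $F=\{e:\theta_e>\theta_0\}$ is a star, so it belongs to $\CA$. In the product $f(F)$, every factor with $|\theta_e|>\theta_0$ is at least one, and one of these factors is at least $1+\theta_1p(1-p)$. Every other factor is at least $1-\theta_0$. Hence $\E f^\lambda\ge\nu_{\min}b^\lambda$.

Both lower bounds are at least one once $\lambda$ exceeds a threshold that does not depend on $\theta$.
\end{proof}

\subsection{The stopped martingale}

\begin{proof}[Proof of Theorem~\ref{thm:hitting}]
Draw $F_1,\dots,F_J$ independently from $\nu$. The string $Z^e=(\one_{F_i}(e))_{i\le J}$ has law $\mu_p$. Define
\[
P_{e,i}=\P[Z^e\in\Psi_e\mid F_1,\dots,F_i],
\qquad
W_i=\prod_eP_{e,i}^{\lambda}.
\]
The value $P_{e,i}$ depends only on the first $i$ bits of $Z^e$, and
\[
P_{e,i}=P_{e,i-1}+\Delta_{e,i}\cdot(Z^e_i-p),
\]
where $\Delta_{e,i}=\Delta_i(Z^e_{<i})$ is computed for the set $\Psi_e$. We have $W_0\ge\beta^{\lambda\ell}$. The variable $W_J$ is the indicator of the event $\mathsf{Hit}$ that $Z^e\in\Psi_e$ for every $e$.

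\paragraph{Stopping before a clash.}
Call step $i$ a \emph{clash} if there are disjoint entries $e,e'$ with $|\Delta_{e,i}|>\theta_0P_{e,i-1}$ and $|\Delta_{e',i}|>\theta_0P_{e',i-1}$. Whether step $i$ is a clash is determined by $F_1,\dots,F_{i-1}$. If it is not a clash, then
\[
\E[W_i\mid F_1,\dots,F_{i-1}]\ge W_{i-1}.
\]
This is immediate when $W_{i-1}=0$. Otherwise it is Lemma~\ref{lem:step} with $\theta_e=\Delta_{e,i}/P_{e,i-1}$. These numbers lie in the required interval because both possible values of $P_{e,i}$ are nonnegative.

Let $\tau=i-1$ if the first clash is step $i$, and let $\tau=J$ if there is no clash. The process stopped at $\tau$ is a submartingale, so $\E W_\tau\ge W_0$. If $e,e'$ witness a clash at step $i$, then
\[
W_{i-1}\le P_{e,i-1}^2P_{e',i-1}^2\le\theta_0^{-4}\Delta_{e,i}^2\Delta_{e',i}^2 .
\]
Consequently,
\begin{equation}\label{eq:stopped}
\beta^{\lambda\ell}\le\P[\mathsf{Hit}]+\theta_0^{-4}\sum_{e,e'\text{ disjoint}}\ \sum_{i=1}^J\E\bigl[\Delta_{e,i}^2\Delta_{e',i}^2\bigr].
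\end{equation}

\paragraph{Clashes contribute little.}
For $e\ne e'$ and $F\sim\nu$, the pair $(\one_F(e),\one_F(e'))$ takes each of the values $(0,0)$, $(1,0)$ and $(0,1)$ with positive probability. Its correlation coefficient thus has absolute value less than one. Lemma~\ref{lem:hyper} gives one exponent $q\in(1,2)$, depending only on $\nu$, such that
\[
\E\bigl[\Delta_{e,i}^2\Delta_{e',i}^2\bigr]
\le\|\Delta_{e,i}^2\|_q\,\|\Delta_{e',i}^2\|_q
\le\bigl(I_i(\Psi_e)I_i(\Psi_{e'})\bigr)^{1/q}.
\]
The second inequality uses $|\Delta_{e,i}|\le1$. For disjoint entries each product $I_i(\Psi_e)I_i(\Psi_{e'})$ is at most $\zeta$. By Cauchy--Schwarz and \eqref{eq:total}, the inner sum in \eqref{eq:stopped} is at most
\[
\zeta^{1/q-1/2}\sum_i\sqrt{I_i(\Psi_e)I_i(\Psi_{e'})}\le B\zeta^{1/q-1/2}.
\]
Choose $\zeta$ so that $\ell^2\theta_0^{-4}B\zeta^{1/q-1/2}<\beta^{\lambda\ell}$. This choice does not depend on $J$, and it gives $\P[\mathsf{Hit}]>0$.
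\end{proof}

\section{Towers of Envelopes}

We now place Theorem~\ref{thm:main} among the possible behaviors of towers. We will twice use the following observation. If the target's private region has mass $t$, then a sample of size $m$ misses it with probability $(1-t)^m$, and conditional on this event the examples are independent draws from the rest of the distribution. A learner that outputs the target on seeing a private label thus incurs expected error at most $t(1-t)^m\le1/m$ on the private region.

\subsection{An infinite tower without a fixed point}

Together with Theorem~\ref{thm:main}, the following consequence of standard margin bounds answers Question~\ref{q:tower}.

\begin{proposition}\label{prop:margin-tower}
Let $0<\gamma'<\gamma<1$. There is an infinite tower over $\CH_\gamma$ whose union has DS dimension at most $1/\gamma'^2$.
\end{proposition}

\begin{proof}
Choose $\gamma=\gamma_0>\gamma_1>\cdots>\gamma'$ and put $\CK_i=\bigcup_{j\le i}\CH_{\gamma_j}$. The learner for $\CK_i$ outputs the target if it sees a private label. Otherwise it finds $w$ in the unit ball with $y\langle w,x\rangle\ge\gamma_i$ on every example, and outputs $h_{w,\gamma_{i+1}}$.

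For independent copies $Z_1,\dots,Z_m$ of a random vector $Z$ in the unit ball and a Lipschitz function $\phi$, the Rademacher bound for linear classes \citep{bm2002} states that
\[
\E\sup_{\|w\|\le1}\Bigl(\E\,\phi(\langle w,Z\rangle)-\frac1m\sum_{j}\phi(\langle w,Z_j\rangle)\Bigr)=O\bigl(\operatorname{Lip}(\phi)/\sqrt m\bigr).
\]
Apply it to $Z=yx$, with $\phi$ equal to one below $\gamma_{i+1}$, zero above $\gamma_i$, and linear in between. The expected error is at most $1/m+O\bigl(1/((\gamma_i-\gamma_{i+1})\sqrt m)\bigr)$. Hence $\CK_i\into\CK_{i+1}$.

Consider a pseudocube of the union on points $x_1,\dots,x_k$, with $k\ge2$. None of its members has a private label at any of these points, since a neighbor in another direction would share the label and so come from the same hypothesis. The pseudocube is therefore the full sign cube. It follows that $k\gamma'\le\|\sum_jy_jx_j\|$ for every sign vector $y$. The square of this norm averages at most $k$ over $y$, so $k\le1/\gamma'^2$.
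\end{proof}

\subsection{Uniform towers have fixed points}

The sample complexities in the preceding tower diverge. By Theorem~\ref{thm:main} and the next proposition, no other infinite tower over $\CH_\gamma$ can keep them bounded.

\begin{proposition}\label{prop:uniform}
A class has a properly learnable envelope if and only if it has a uniform infinite tower.
\end{proposition}

\begin{proof}
If $\CK\supseteq\CH$ is properly learnable, then $\CH\into\CK\into\CK\into\cdots$ is uniform. Conversely, let $(\CK_i)$ be a uniform tower with learners $A_i$. We show that $\bigcup_i\CK_i$ is properly learnable.

Fix $\eps>0$ and choose $m$ so that every $A_i$ has expected error at most $\eps$ on $m$ examples. Draw $t\ge1/\eps$ batches, each of $b\ge(m+1)^2/\eps$ examples. Let $i$ be the least index such that each batch is realizable by $\CK_i$. Run $A_i$ on $m$ further examples. The output belongs to the union.

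For the analysis, imagine one more batch. By exchangeability, it is realizable by $\CK_i$ except with probability at most $1/(t+1)$. Suppose that the $m$ further examples and the test example were drawn from this batch with replacement. The expected error would then be at most $\eps+1/(t+1)$. Conditional on drawing $m+1$ distinct positions, this experiment has the law of the real one, and a position is repeated with probability at most $(m+1)^2/b$. The real expected error is therefore at most $3\eps$. Letting $\eps$ tend to zero slowly with the available sample size gives a proper PAC learner.
\end{proof}

\subsection{Every finite height occurs}

\begin{theorem}\label{thm:height}
For every $k\ge1$ there is a countable class of height exactly $k$.
\end{theorem}

\begin{proof}
We give an operation that postpones the failure of a tower by one step.

\paragraph{Construction.}
Let $P$ be a nonempty finite set of partial functions from a finite set $V$ to $\{+,-\}$, each with nonempty domain. We also regard $P$ as a matrix. For $L\ge2$ and $h\in P$, an \emph{$h$-line} is a subset $\Lambda$ of $[L]^P$ obtained by varying coordinate $h$ and fixing all others. Define a partial function $h\times\Lambda$ on $V\times[L]^P$ by
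\[
(h\times\Lambda)(v,\xi)=h(v)\qquad\text{for }v\in\dom h,\ \xi\in\Lambda .
\]
Call each set $V\times\{\xi\}$ a \emph{fiber}. Let $P[L]$ consist of all restrictions of the functions $h\times\Lambda$ that keep exactly one point in each fiber over $\Lambda$.

Let $\CF_0$ be the family of full cubes $\{+,-\}^{[d]}$, $d\ge1$, and put $\CF_k=\{P[L]:P\in\CF_{k-1},\ L\ge2\}$. Place the members of $\CF_k$ on disjoint domains, and make each partial function total by means of its own private label. Call the resulting countable class $\CC_k$.

\paragraph{The height is at most $k$.}
Suppose $\CK$ realizes $P[L]$ for every $L$, and $\CK\into\CK'$. We claim that $\CK'$ realizes $P$. Fix $\eps<1/(2|P||V|)$, a sample size $m$ at which the learner has expected error at most $\eps$, and $L\ge m/\eps$.

For a given $h$ and $h$-line $\Lambda$, choose the retained point of each fiber uniformly and independently. Run the learner on the uniform distribution over the retained points. Given the sample, the retained points of the unseen fibers are still uniform, and at most $\eps L$ fibers have been seen. So in expectation the output errs on at most a $2\eps$ fraction of $\dom h\times\Lambda$. Fix an output $g_{h,\Lambda}\in\CK'$ that meets this bound.

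Now choose $\xi\in[L]^P$ uniformly, and let $\Lambda_h$ be the $h$-line through $\xi$. The expected number of pairs $(h,v)$ with $v\in\dom h$ and $g_{h,\Lambda_h}(v,\xi)\ne h(v)$ is at most $2\eps|P||V|<1$. For some $\xi$ there are no such pairs, which proves the claim.

By induction, the last class in any tower of length $k$ over $\CC_k$ realizes every member of $\CF_0$. It is therefore not learnable, and the tower cannot be extended.

\paragraph{The height is at least $k$.}
We show by induction on $k$ that every $P\in\CF_k$ begins a chain $P=P_0\subseteq\cdots\subseteq P_k$ of partial classes on its domain, in which each $P_i$ with $i<k$ is learned with outputs in $P_{i+1}$ and expected error at most $k/m$. An undefined prediction counts as an error. The case $k=0$ is vacuous.

Given the chain of some $P\in\CF_{k-1}$, put $P'_0=P[L]$. For $1\le i\le k$, let $P_i'$ consist of $P[L]$, all the functions $h\times\Lambda$, and a copy of $P_{i-1}$ on each fiber. The learner for $P'_i$, where $i<k$, has two cases.
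\begin{itemize}
\item If the sample meets two fibers, they determine $\Lambda$ and $h$. The learner outputs $h\times\Lambda$, which extends the target.
\item If the sample lies in one fiber and $i\ge1$, it runs the learner for $P_{i-1}$ in that fiber. This is valid because the restriction of the target to the fiber extends to a member of $P_{i-1}$. If $i=0$, the target has only one point in the fiber, and the learner outputs any consistent member of $P[L]$.
\end{itemize}
If the fibers have masses $t_\xi$, the expected error is at most
\[
\sum_\xi t_\xi^m\Bigl(1-t_\xi+\frac{k-1}m\Bigr)\le\frac km,
\]
since $t^{m-1}(1-t)\le1/m$ on $[0,1]$. This completes the induction.

Finally, let $\CK_i$ be the union of the classes $P_i$ over $P\in\CF_k$, with one private label for each partial function. A sample either contains a private label or identifies $P$. In the second case we run the learner above. The expected error is at most $(k+1)/m$, so $\CC_k=\CK_0\into\cdots\into\CK_k$.
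\end{proof}

\section{Conclusion}

The search for a properly learnable envelope can fail in two ways. It may reach an unlearnable class, and this can happen after any prescribed number of steps. It may also continue forever, inside a class of bounded dimension, while its sample complexity diverges. Large-margin halfspaces fail in the second way, and no choice of additional hypotheses or labels avoids this.

Two questions remain open. Our proof does not cover randomized learners when $\gamma\ge1/\sqrt2$; determinism is used only to remove the dependence on the filling in Lemma~\ref{lem:learning}. Also, in $\R^d$ the best envelope has a proper weak learner using $O(d)$ examples, and Theorem~\ref{thm:main} shows that this number must tend to infinity with $d$. The repeated use of Ramsey's theorem makes our lower bound grow extremely slowly, and we do not know the true rate.

\appendix

\section{An Auxiliary Hypercontractive Inequality}

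The following is a special case of the hypercontractivity theorem of \citet{ag1976}. We include a short proof.

\begin{lemma}\label{lem:hyper}
Let $(X,Y)$ be a pair of Bernoulli($p$) variables with correlation coefficient $\varrho\in(-1,1)$, and let $(X_i,Y_i)$ be independent copies of it. For every $q<2$ sufficiently close to $2$, every $J$, and all $f,g:\{0,1\}^J\to[0,\infty)$,
\[
\E\bigl[f(X_1,\dots,X_J)\,g(Y_1,\dots,Y_J)\bigr]\le\|f\|_q\|g\|_q,
\]
where the norms are taken with respect to $\mu_p$.
\end{lemma}

\begin{proof}
First let $J=1$. We may assume $\E f=\E g=1$, so both functions take values in $[0,T]$, where $T=1/\min\{p,1-p\}$. For $q\in(1,2)$, Taylor's theorem gives
\[
t^q\ge1+q(t-1)+c(t-1)^2\quad\text{on }[0,T],
\qquad c=\tfrac12q(q-1)T^{q-2}.
\]
Hence $\|f\|_q\ge(1+c\Var f)^{1/q}\ge(1+c\Var f)^{1/2}$, and likewise for $g$. By Cauchy--Schwarz,
\[
\|f\|_q\|g\|_q\ge1+c\sqrt{\Var f\,\Var g}.
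\]
Functions of one bit are affine, so $\E[fg]\le1+|\varrho|\sqrt{\Var f\,\Var g}$. Since $c\to1$ as $q\to2$, the case $J=1$ follows.

For larger $J$, condition on $(X_J,Y_J)$ and apply the inductive hypothesis. Then apply the case $J=1$ to the functions $x\mapsto\|f(\cdot,x)\|_q$ and $y\mapsto\|g(\cdot,y)\|_q$.
\end{proof}

\end{document}
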